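# The Cost of Matching Pure Adaptive Search from a Single Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure adaptive search draws each point uniformly from a new improving region. After k iterations it has reached roughly the best fraction e^{-k} of the feasible set. We ask what the same progress costs on a convex program in R^n when only the original feasible region can be sampled, and the objective and constraint functions can be evaluated exactly anywhere. Arithmetic is not counted. We show that O(k² ln⁴(nk)) samples and O(k⁴ ln¹⁰(nk)) evaluations suffice with probability 0.9. We also show that for large k and n ≥ k³⁴, every randomized method needs Ω(k⁴/ln⁴k) samples and evaluations in total. The exponent four is therefore optimal. When the feasible region is a given box and n ≥ k, the optimal exponent is two.

---

Patel, Smith and Zabinsky [1988] proved that pure adaptive search solves convex programs in a number of iterations linear in the dimension. They pointed out that the guarantee passes to any algorithm with stochastically better output. They also identified the obstacle to building one: methods existed for drawing many points from one region, but pure adaptive search needs a new region at every step.

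In this paper we grant a sampler for the feasible region alone, and ask how many operations it takes to do as well as k iterations of pure adaptive search. Pure random search, which uses the same sampler, takes about e^k. The derivative-free cutting plane methods of Protasov [1996] and of Lee, Sidford and Vempala [2018] have bounds of order n², up to logarithmic factors. Random subspaces have been used to reduce the dimension (see Cartis, Massart and Otemissov [2021]), but we know of no earlier bound for general convex programs that is polynomial in k and ln n. In the other direction, Kerger [2026], Zhang, Zhang, Qi and Lin [2026] and Vempala [2026] proved lower bounds nearly quadratic in the dimension. Used in dimension about k, such bounds give order k² for our question, up to logarithmic factors.

We show that in high dimension the answer is k⁴, up to factors polylogarithmic in nk. The upper bound rests on a geometric fact: the affine hull of about k² random feasible points is likely to meet any fixed convex subset of relative volume e^{-k}. The lower bound, valid for n ≥ k³⁴, uses a feasible region with a long tail that neither samples nor constraint values reveal. In particular, no method of this kind keeps pace with pure adaptive search at a bounded cost per iteration.

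## 1. Affine Hull Search

Consider the convex program

$$\min f(x)\quad\text{subject to}\quad x\in S=\{x\in R^n: g(x)\le 0\},\tag{P}$$

where f and g are finite convex functions on R^n, n ≥ 2, and S is bounded with nonempty interior. Let μ be the uniform distribution on S. The *depth* of a feasible point x is

$$\operatorname{depth}(x)=-\ln\mu\{z: f(z)<f(x)\}.$$

Let y(k) be the least y with μ{f ≤ y} ≥ e^{-k}. Every feasible x with f(x) ≤ y(k) has depth at least k.

Pure adaptive search draws X₁ from μ, and X_{k+1} from μ conditioned on {f ≤ Y_k}, where Y_k = f(X_k). If P has a unique solution, every set {f = y} is μ-null. Then depth(X_k) is a sum of k independent standard exponential variables (Zabinsky and Smith [1992]), so k iterations reach depth about k.

A *single-region search* is a randomized adaptive algorithm that is told n and has two operations:

- draw an independent point from μ;
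- evaluate f and g exactly at a chosen point of R^n.

It returns a point x̂. Its *cost* is the worst case number of operations. It *α-dominates k iterations* of pure adaptive search if

$$\Pr(\hat x\in S,\ f(\hat x)\le z)\ \ge\ \Pr(Y_k\le z)-\alpha\quad\text{for all } z.$$

The case α = 0 is stochastic superiority.

Our algorithm uses evaluations only to rank points. Feasible points are ranked by f, infeasible points are ranked by g, and every feasible point is better than every infeasible one. The parameters are integers N and J.

**Affine Hull Search:**

Step 0. Draw U₁, ..., U_{3N} from μ. Let Ū be the mean of U₁, ..., U_N, and let Z be the n × N matrix with columns Z_i = (U_{N+i} − U_{2N+i})/√2. Set x(λ) = Ū + Zλ. Let P₀ be the unit ball of R^N, and set j = 0.

Step 1. Compare O(N ln N) points x(λ), with λ near the centroid of P_j, as described in Lemma A.2 of the Appendix. Intersect P_j with the resulting halfspace to obtain P_{j+1}.

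Step 2. Increase j by one. If j = J, return the best point evaluated. Otherwise go to Step 1.

Throughout, |·| is the Euclidean norm, and A denotes a positive absolute constant that may change from line to line.

## 2. A Worst Case Problem

In this section k is a large integer and ℓ = ln k. Asymptotic notation refers to k → ∞, uniformly in n.

The objective comes from the family used by Zhang, Zhang, Qi and Lin [2026]. Let a₁, ..., a_T be independent standard Gaussian vectors in R^d, and set

$$h(u)=\max_{i\le T}\langle a_i,u\rangle,\qquad a=\sum_i a_i,\qquad \mathbf e=-a/|a|.$$

Suppose √k ≤ d ≤ k² and 2 ≤ T ≤ d/ℓ². By Gaussian tail bounds, with probability 1 − o(1) we have |a| ≤ 1.1√(dT) and, for all i,

$$0.9\sqrt d\le|a_i|\le1.1\sqrt d,\qquad |\langle a_i,a-a_i\rangle|\le3|a_i|\sqrt{T\ell}=o(d).$$

On this event ⟨a_i, a⟩ ≥ 0.8d, and hence

$$|a_i|\le1.1\sqrt d\quad\text{and}\quad\langle a_i,\mathbf e\rangle\le-0.7\sqrt{d/T}\qquad\text{for all } i.\tag{1}$$

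Under a Gaussian distribution, depth k corresponds to moving a distance of order √k along **e**. We construct a region with an exponential tail along **e**, so that depth k requires a distance of almost k. The difficulty is to keep the region from revealing **e**.

Let n ≥ k³⁴, and set

$$d=k^2,\quad D=n-d,\quad T=\lfloor k^2/(80\ell)^2\rfloor,\quad H=4\sqrt\ell,$$

$$\delta=k^{-5},\quad \varepsilon=1/(\delta D),\quad \tau=k^{-9}D^{-1/2}.$$

Note that D ≥ k³³. Let B be the ball of radius 3k about the origin of R^d. Define convex functions on R^d by

$$V_0(u)=\max_{z\in B}\Big(\langle z,u\rangle-\tfrac12|z|^2\Big),\qquad V_1(u)=\max_{z\in B,\ \langle z,\mathbf e\rangle\le H}\Big(\langle z,u\rangle-\tfrac12|z|^2\Big).$$

Then 0 ≤ V₁ ≤ V₀ everywhere, and for u ∈ B,

$$V_0(u)=\tfrac12|u|^2,\qquad V_1(u)=\tfrac12|u|^2-\tfrac12(\langle u,\mathbf e\rangle-H)_+^2 .$$

For j = 1, ..., D, draw b_j ∈ R^{d+1} with density proportional to exp(−|b|/τ), and draw θ_j ∈ {0, 1} with Pr(θ_j = 1) = δ. All draws are independent. Call j *hidden* if θ_j = 1. With ũ = (1, u), put

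$$w_j^r(u)=1+\langle b_j,\tilde u\rangle-\theta_j\,\varepsilon\,V_r(u),\qquad r=0,1.$$

For (u, v) ∈ R^d × R^D let

$$g_r(u,v)=\max\Big\{|u|-3k,\ \max_j(-v_j),\ \max_j\big(v_j-w_j^r(u)\big)\Big\},\qquad S_r=\{g_r\le0\}.$$

Each g_r is convex, and S₀ ⊂ S₁. The worst case program has

$$g=g_1,\qquad f(u,v)=h(u)+|(u,v)|^2/n^2 .$$

The quadratic term is not random and serves only to make the solution unique.

An *ideal point* is generated as follows. Draw u from the standard Gaussian distribution conditioned on B. Then draw the v_j independently and uniformly from [0, max(w_j⁰(u), 1/2)]. Ideal points do not depend on a₁, ..., a_T.

**Lemma 2.1:** With probability 1 − o(1), the program has the following properties.

(i) S₁ is a convex body, and a uniform point of S₁ is within total variation distance O(k⁻⁵) of an ideal point.

(ii) Every point (u, v) of depth at least k has h(u) ≤ −3k√ℓ.

**Proof:** For u ∈ B write w_j^r(u) = 1 + t_j. Since |ũ| ≤ 4k and V_r(u) ≤ 5k²,

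$$\Big|\sum_j t_j+V_r(u)\Big|\le4k\Big|\sum_j b_j\Big|+5k^2\Big|\varepsilon\sum_j\theta_j-1\Big|,$$

$$\sum_j t_j^2\le32k^2\sum_j|b_j|^2+50k^4\varepsilon^2\sum_j\theta_j .$$

The right sides do not depend on u or r. The b_j are centered, with E|b_j|² = τ²(d+1)(d+2), so both right sides have expectation O(k⁻⁶). Also |ln(1+t) − t| ≤ t² for |t| ≤ 1/2. By Markov's inequality, with probability 1 − o(1),

$$\tfrac12\le w_j^r(u)\le\tfrac32\quad\text{and}\quad\Big|\ln\prod_jw_j^r(u)+V_r(u)\Big|\le k^{-5}\qquad\text{for all }u\in B,\ j,\ r.\tag{2}$$

Assume (1) and (2). The section of S_r over u ∈ B is a box of volume (1 + O(k⁻⁵)) exp(−V_r(u)). By Markov's inequality, and by integrating along **e**,

$$\tfrac89(2\pi)^{d/2}\le\int_Be^{-V_0}\le(2\pi)^{d/2},$$

$$\int_B(e^{-V_1}-e^{-V_0})\le(2\pi)^{(d-1)/2}\int_H^\infty e^{-Ht+H^2/2}\,dt\le(2\pi)^{d/2}k^{-8}.$$

Thus S₀ fills all but a fraction O(k⁻⁵) of S₁. A uniform point of S₀ and an ideal point have the same law of v given u, and their laws of u are within O(k⁻⁵). This proves (i).

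For (ii), let s = k/(2H). Consider the points u = t**e** + z such that

$$s\le t\le s+1,\qquad z\perp\mathbf e,\qquad|z|\le2k,\qquad\langle a_i,z\rangle\le3|a_i|\sqrt\ell\ \text{ for all }i.$$

They lie in B. A standard Gaussian z orthogonal to **e** meets its conditions with probability at least 3/4 − Tk^{-4.5} ≥ 1/2. Moreover V₁(u) ≤ |z|²/2 + H(s+1). The part of S₁ over these u therefore has relative volume at least e^{−k/2−H}/10 > e^{-k}.

Since s/√T ≥ 10√ℓ, (1) shows that on this part

$$f\le-7k\sqrt\ell+3.3k\sqrt\ell+1<-3k\sqrt\ell .$$

A point with h(u) > −3k√ℓ is worse than all of this part, so its depth is less than k. ∎

Fix a search of cost at most Q ≤ k⁴. We may assume that it receives Q samples at the start and then makes exactly Q evaluations. Its *ideal run* differs from the true run in two ways. The samples are independent ideal points, and g is computed with the terms v_j − w_j¹(u) omitted for hidden j.

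Call j *active* at (u, v) if it maximizes v_j − w_j⁰(u) over all D indices. If no hidden index is active, omitting the hidden terms does not change g₁(u, v). This is because w_j¹ ≥ w_j⁰, with equality when j is not hidden.

**Lemma 2.2:** In the ideal run, the probability that a hidden index is active at some evaluated point is at most 2δQ.

**Proof:** We replace a hidden constraint by its tangent at the point where it first becomes active. This gives a much more likely configuration with the same history.

Let E_{t,j} be the event that evaluation t is the first with a hidden active index, and that j is such an index. Let F_{t,j} be the event that j is the only active index at evaluation t. For each t the events F_{t,j} are disjoint, so it suffices to show that Pr(E_{t,j}) ≤ 2δ Pr(F_{t,j}).

Fix the vectors a_i, the internal randomness of the search, the samples (u^i, v^i) for i ≤ Q, and (b_{j'}, θ_{j'}) for all j' ≠ j. The only factor of the joint density that involves (b_j, θ_j) is proportional to

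$$\delta^{\theta_j}(1-\delta)^{1-\theta_j}\,e^{-|b_j|/\tau}\prod_{i\le Q}\frac{\mathbf 1\{0\le v^i_j\le\bar w(u^i)\}}{\bar w(u^i)},\qquad\bar w=\max(w_j^0,\tfrac12).\tag{3}$$

When θ_j = 1, the run is determined by the fixed data and does not depend on b_j. Let (u, v) be its t-th evaluated point. Let z ∈ B attain the maximum defining V₀(u), and put q = (−|z|²/2, z). Then |q| ≤ 8k². Consider the map

$$(b_j,\ \theta_j=1)\ \longmapsto\ (b_j-\varepsilon q,\ \theta_j=0).$$

It is a translation in b_j. At a point u' it increases w_j⁰ by ε(V₀(u') − ⟨q, ũ'⟩). This increase is nonnegative everywhere and zero at u' = u. For u' ∈ B it equals ε|u' − z|²/2 ≤ 18k²ε. The map therefore multiplies (3) by at least

$$\frac{1-\delta}{\delta}\,e^{-8k^2\varepsilon/\tau}\,(1+36k^2\varepsilon)^{-Q}\ \ge\ \frac1{2\delta},$$

since k²ε/τ = k¹⁶/√D and Qk²ε ≤ k¹¹/D both tend to zero.

Now take a configuration in E_{t,j}. Outside a null set of b_j, index j ties with no other index at (u, v), because ũ ≠ 0. At the earlier evaluations, term j was strictly below a term that is not hidden, and the map can only lower term j. The earlier answers are thus unchanged, and the t-th point is again (u, v). There all D terms keep their values, so the image lies in F_{t,j}. Integrating over b_j and then over the fixed data gives the required inequality. ∎

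**Theorem 2.3:** There are absolute constants c₀ > 0 and k₀ such that the following holds for all integers k ≥ k₀ and n ≥ k³⁴. Suppose a single-region search reaches depth at least k with probability at least 1/2 on every program P in R^n with a unique solution. Then its cost is at least c₀k⁴/ln⁴k.

**Proof:** Suppose the cost is at most Q = ⌊T²/100⌋. By Lemma 2.1(i), the true and ideal samples can be coupled to agree with probability 1 − o(1). By Lemma 2.2, the two runs then coincide with probability 1 − o(1). By Lemma 2.1(ii), the ideal run returns a point with |û| ≤ 3k and h(û) ≤ −3k√ℓ with probability at least 1/2 − o(1).

In the ideal run, the samples and the constraint function are independent of a₁, ..., a_T. That run is therefore a randomized algorithm making Q evaluations of h. By Lemma A.1 and ln T ≤ 2ℓ, it returns such a point with probability at most

$$\frac{8Q\ln T+T}{\ell\,T^2}\le0.16+o(1).$$

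This is a contradiction. The cost thus exceeds Q, which has order k⁴/ℓ⁴. ∎

For comparison, the same objective on a cube gives the known quadratic bound, expressed in terms of depth.

**Proposition 2.4:** For large k and n ≥ k, reaching depth k with probability 1/2 for every convex f on S = [−1, 1]^n costs Ω(k²/ln⁶k).

**Proof:** Let f be h applied to the first d = ⌊k/(2ℓ)⌋ coordinates, with T = ⌊d/ℓ²⌋, and let γ = 0.1d/√(ℓT). With probability 1 − o(1), (1) holds and u* = √(d/ℓ) **e**/3 lies in [−1, 1]^d. Then h(u*) ≤ −2γ, and h ≤ 1.1d on this cube.

Shrink the cube toward u* by the factor 1/k. By convexity, h ≤ −γ on the shrunken cube, whose relative volume is k^{-d} > e^{-k}. So depth k requires h ≤ −γ. By Lemma A.1 with R = √d, Q evaluations achieve this with probability at most 100ℓ(8Qℓ + T)/(dT). Hence Q = Ω(dT/ℓ²). ∎

## 3. Performance Bounds for Affine Hull Search

We now show that Theorem 2.3 is sharp up to logarithmic factors. Let k ≥ 2 and L = ln(nk). A random vector is *isotropic* if it has mean zero and identity covariance. We write G for a standard Gaussian vector in R^n, and use the following results.

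**(F1)** Linear images and independent sums of log-concave vectors are log-concave. If U is isotropic and log-concave, then E exp(|⟨U, θ⟩|/A) ≤ 2 for unit vectors θ, and (E‖U‖⁴)^{1/4} ≤ A E‖U‖ for every seminorm. See Brazitikos, Giannopoulos, Valettas and Vritsiou [2014].

**(F2)** An isotropic log-concave density on R^m is at most A^m. This is the slicing theorem of Klartag and Lehec [2025].

**(F3)** If U is isotropic and log-concave in R^n, and φ is the gauge of a convex body with the origin in its interior, then

$$E\varphi(G)\le A\sqrt{\ln n}\;E\varphi(U)\qquad\text{and}\qquad E\varphi(U)\le A\sqrt{\ln n}\;E\varphi(G).$$

This is Theorem 1.2 of Bizeul [2026]. It combines Bizeul and Klartag [2025] and Eldan and Lehec [2014] with a third moment bound from Chen and Klartag [2026] and Letwin [2026]. It extends to seminorms by adding a vanishing multiple of |·|.

Affine Hull Search is affine invariant, so we may assume μ is isotropic. Let K ⊂ S be a convex body with μ(K) ≥ e^{-k}, centroid c and covariance Σ. Let ‖·‖ be the norm with unit ball (K − c) ∩ (c − K). An isotropic convex body contains the unit ball (Kannan, Lovász and Simonovits [1995]), so

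$$\|x\|\le|\Sigma^{-1/2}x|.\tag{4}$$

The first lemma says that K is not far from the origin and is thin in only a few directions.

**Lemma 3.1:**

(a) |c| ≤ Ak.

(b) There is a subspace F of dimension m ≤ 2k with the following property. If Π is the orthogonal projection onto F^⊥, then E‖ΠG‖ ≤ A√L, and (E‖ΠU‖⁴)^{1/4} ≤ AL for every isotropic log-concave U in R^n.

(c) For every n × N matrix Z, with operator norm |Z|,

$$\det(I+Z^T\Sigma^{-1}Z)^{1/2}\le2e^k(1+A|Z|)^N.$$

**Proof:** Apply (F1) in the direction of c, and Jensen's inequality on K. This gives e^{-k}e^{|c|/A} ≤ 2, which is (a).

Let σ₁² ≤ ... ≤ σ_n² be the eigenvalues of Σ. For any m, project onto the span of the first m eigenvectors. By Markov's inequality, half of K lands in an ellipsoid with semiaxes √(2m) σ_i. Its volume is at most ∏_{i≤m}(Aσ_i). By (F2), there is an absolute A₁ ≥ 1 with

$$\tfrac12e^{-k}\le\prod_{i\le m}(A_1\sigma_i).$$

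Set κ = 1/(eA₁). Choose m to be the number of σ_i below κ, and let F be the span of their eigenvectors. Then m ≤ k + ln 2 ≤ 2k and ∏_{i≤m}(κ/σ_i) ≤ 2e^k.

The i-th largest singular value of Σ^{-1/2}Z is at most |Z|/σ_i. Also 1 + |Z|/σ_i ≤ (1 + |Z|/κ) max(1, κ/σ_i). Multiplying over the at most N nonzero singular values gives (c).

The gauge of K − c is at most 1 on K − c. The first inequality of (F3), together with the symmetry of G, gives E‖Σ^{1/2}G‖ ≤ A√L. Since Σ − κ²Π is positive semidefinite, Σ^{1/2}G has the law of κΠG plus an independent centered vector. Hence E‖ΠG‖ ≤ A√L. The second inequality of (F3) and (F1) complete (b). ∎

**Lemma 3.2:** Let N = ⌈A₀k²L⁴⌉, where A₀ is a large enough absolute constant. With probability at least 0.9, the set {λ ∈ P₀ : x(λ) ∈ K} has volume at least e^{−ANL} vol(P₀).

**Proof:** Put M = ZZ^T/N − I and ρ = L(ln N)/√N. Since ln N ≤ ln(2A₀) + 6L, we can make kρ smaller than any given absolute constant by the choice of A₀. The constants A up to (7) do not depend on A₀. Let Π' = I − Π be the projection onto F.

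The vectors Z_i, √N Ū and N^{-1/2}∑Z_i are isotropic and log-concave, and the Z_i are symmetric. Fix a unit vector θ. Then Mθ is the average of the independent centered vectors ⟨Z_i, θ⟩Z_i − θ. Each coordinate of these has bounded variance by (F1), so

$$E|\Pi'M\theta|^2\le Am/N\le Ak\rho^2.\tag{5}$$

Next apply symmetrization with independent signs s_i, and then the contraction principle (Ledoux and Talagrand [1991]):

$$N^2E\|\Pi M\theta\|^2\le4E\Big\|\sum_is_i\langle Z_i,\theta\rangle\Pi Z_i\Big\|^2\le4E\Big[\max_i\langle Z_i,\theta\rangle^2\,\Big\|\sum_is_i\Pi Z_i\Big\|^2\Big].$$

By (F1), E max_i⟨Z_i, θ⟩⁴ ≤ A ln⁴N. The Cauchy–Schwarz inequality and Lemma 3.1(b) now give

$$E\|\Pi M\theta\|^2\le A\rho^2.\tag{6}$$

Let e₁, ..., e_m be an orthonormal basis of F. By (5), (6), Lemma 3.1 and Markov's inequality, the following hold together with probability at least 0.9:

$$|\Pi'(\bar U+Mc)|\le Ak^{3/2}\rho,\qquad\sum_i|\Pi'Me_i|^2\le Ak^2\rho^2,$$

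$$\|\Pi(\bar U+Mc)\|\le Ak\rho,\qquad\sum_i\|\Pi Me_i\|^2\le Ak\rho^2,$$

$$|Z^Tc|\le Ak\sqrt N,\qquad|Z|^2\le AnN .$$

We aim at c and correct the error in the thin directions exactly. The restriction of Π'M to F has norm at most 1/2. Hence there is w ∈ F with

$$w+\Pi'Mw=-\Pi'(\bar U+Mc),\qquad|w|\le Ak^{3/2}\rho .$$

Set λ₀ = Z^T(c + w)/N. Then

$$x(\lambda_0)-c=\bar U+Mc+w+Mw=\Pi(\bar U+Mc)+\Pi Mw .$$

Expanding w in the basis e_i gives ‖ΠMw‖ ≤ |w|(∑‖ΠMe_i‖²)^{1/2} ≤ Ak²ρ². Also |Z^Tw|² = N⟨w, w + Mw⟩ ≤ 2N|w|², so |λ₀| ≤ Akρ + Ak^{3/2}ρ². For large A₀ we obtain

$$|\lambda_0|\le\tfrac12,\qquad\|x(\lambda_0)-c\|\le\tfrac12,\qquad|Z|^2\le AnN.\tag{7}$$

Suppose |ξ|² + |Σ^{-1/2}Zξ|² ≤ 1/4. By (4) and (7), λ₀ + ξ ∈ P₀ and x(λ₀ + ξ) ∈ K. These ξ form an ellipsoid of volume 2^{-N} det(I + Z^TΣ⁻¹Z)^{-1/2} vol(P₀). By Lemma 3.1(c), this is at least e^{−ANL} vol(P₀). ∎

**Theorem 3.3:** Let k ≥ 2, N = ⌈A₀k²L⁴⌉ and J = ⌈A₂NL⌉, for suitable absolute constants A₀ and A₂. On every program P, Affine Hull Search returns a feasible point of depth at least k with probability at least 0.9. It uses O(k²L⁴) samples and O(k⁴L¹⁰) evaluations.

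**Proof:** Apply Lemma 3.2 to K = {x ∈ S : f(x) ≤ y(k)}. Choose A₂ so that (3/4)^J < e^{−ANL}. By Lemma A.2, the search then evaluates a point of K. The number of evaluations is O(JN ln N) = O(N²L²). ∎

A region with Gaussian tails needs only about k directions. This is in the spirit of Gordon's [1988] theorem on random subspaces.

**Theorem 3.4:** If S is a box or an ellipsoid given in advance, depth k ≥ 2 can be reached with probability at least 0.9 using O(k²L⁴) evaluations.

**Proof:** Work in coordinates in which μ is isotropic, with K as in the last proof. In Step 0, take Ū = 0 and let Z have N = ⌈A₀kL⌉ independent standard Gaussian columns. For the cube and the ball, E exp(⟨U, θ⟩²/A) ≤ 2 for unit θ, so the proof of Lemma 3.1(a) gives |c| ≤ A√k.

Let W be the span of F and c. Let Γ be the matrix of the projections of the columns of Z onto W, in an orthonormal basis of W. Set λ₀ = Γ^T(ΓΓ^T)⁻¹c. The mean of the inverse Wishart distribution gives

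$$E|\lambda_0|^2=\frac{|c|^2}{N-\dim W-1}\le\frac{A}{A_0L}.$$

Given Γ, the vector Zλ₀ − c is |λ₀| times a standard Gaussian vector in W^⊥ ⊂ F^⊥. Its expected norm ‖·‖ is therefore at most |λ₀| E‖ΠG‖ ≤ A|λ₀|√L. For large A₀, (7) holds with probability at least 0.9. The rest of the argument is unchanged and uses O(N²L²) evaluations. ∎

We can now compare directly with pure adaptive search.

**Corollary 3.5:** Fix 0 < α ≤ 1/4, and consider the programs P in R^n with a unique solution.

(a) For k ≥ 2, some single-region search α-dominates k iterations on all of them at cost O(k⁴ ln¹⁰(nk)). The constant depends only on α.

(b) For large k and n ≥ k³⁴, every single-region search that does so has cost Ω(k⁴/ln⁴k). This includes every search that is stochastically superior to k iterations.

**Proof:** Let k' = 2k + 2 ln(2/α). Chernoff's bound gives Pr(depth(X_k) ≥ k') ≤ 2^k e^{−k'/2} ≤ α/2. The best of ⌈log₁₀(2/α)⌉ independent runs of Affine Hull Search with parameter k' has depth at least k' with probability at least 1 − α/2. It therefore beats an independent run of pure adaptive search with probability at least 1 − α. This implies (a).

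For (b), let j = ⌊k/2⌋. For k ≥ 16, Chebyshev's inequality gives Pr(Y_k ≤ y(j)) ≥ Pr(depth(X_k) > j) ≥ 3/4. An α-dominating search thus reaches depth j with probability at least 1/2, and Theorem 2.3 applies. ∎

| Method and setting | Upper bound | Lower bound |
|---|---|---|
| Pure adaptive search | k | k |
| Pure random search | e^k | e^k |
| Best single-region search, S a given box | k² ln⁴(nk) | k²/ln⁶k, for n ≥ k |
| Best single-region search, general P | k⁴ ln¹⁰(nk) | k⁴/ln⁴k, for n ≥ k³⁴ |

Table 1. Order of the worst case cost of reaching depth k with probability 1/2.

## 4. Conclusion

A sampler for the feasible region, together with evaluations, is enough to match k iterations of pure adaptive search on a convex program, up to any fixed error probability. The cost is polynomial in k and ln n. When n ≥ k³⁴ and ln n = k^{o(1)}, the optimal cost is k^{4+o(1)}.

These bounds count samples and evaluations only, and they are of interest when k is small relative to n. They do not reduce the worst case cost of a fixed relative improvement in objective value, which can require depth of order n.

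We have not tried to optimize the logarithmic factors or the exponent 34. For an arbitrary convex region that is given in advance, our results place the exponent of k between two and four, and its value remains open.

## Appendix

The first lemma is a version of the posterior mean estimate that Zhang, Zhang, Qi and Lin [2026] proved for truncated Gaussian vectors. Conditioning on the maximizing indices follows their approach. We give a short counting proof of the form we need.

**Lemma A.1:** Let h(u) = max_{i≤T}⟨a_i, u⟩, where T ≥ 2 and the a_i are independent standard Gaussian vectors in R^d. If a randomized algorithm makes Q exact evaluations of h and returns û, then for all R, γ > 0,

$$\Pr\big(|\hat u|\le R,\ h(\hat u)\le-\gamma\big)\le\frac{R^2(8Q\ln T+T)}{\gamma^2T^2}.$$

**Proof:** We may assume that the algorithm is deterministic and that |û| ≤ R always. Regard **a** = (a₁, ..., a_T) as a standard Gaussian vector in R^{Td}.

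For σ ∈ {1, ..., T}^Q, define the *σ-run* by answering the t-th query u_t with r_t = ⟨a_{σ_t}, u_t⟩. This is a sequence of adaptive linear measurements of **a**. Let Π_σ be the projection onto their span. Each measurement is either redundant or, after orthogonalization, reveals one new standard normal coordinate. Hence E exp(|Π_σ**a**|²/4) ≤ 2^{Q/2}. Given the σ-run, **a** is Π_σ**a** plus a standard Gaussian vector on the orthogonal complement. The a_i remain independent, since each measurement involves only one of them.

In the true run, record the smallest maximizing index of each query. This sequence equals σ exactly when, in the σ-run, ⟨a_i, u_t⟩ ≤ r_t for all i and t, with strict inequality for i < σ_t. Given the σ-run, this event is a product of convex conditions on the separate a_i. Let p_σ be its conditional probability.

From now on σ is the true index sequence, and 𝓡 is the record of indices and values. Given 𝓡, the a_i are independent. Each is a standard Gaussian vector on an affine subspace, conditioned on a convex set, so its covariance is at most I (Brascamp and Lieb [1976]).

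Let m_i = E(a_i | 𝓡). Conditioning a standard Gaussian vector on an event of probability p moves its mean by at most √(2 ln(1/p)). Thus

$$\sum_i|m_i|^2\le|\Pi_\sigma\mathbf a|^2+2\ln(1/p_\sigma).$$

Summing over the T^Q possible sequences gives

$$E(1/p_\sigma)\le T^Q,\qquad E\exp(|\Pi_\sigma\mathbf a|^2/4)\le T^Q2^{Q/2}.$$

By Jensen's inequality, ∑E|m_i|² ≤ 8Q ln T.

For i ≠ j, conditional independence gives E⟨m_i, m_j⟩ = E⟨a_i, a_j⟩ = 0. Hence E|∑m_i|² ≤ 8Q ln T. Let a = ∑a_i. The output û is determined by 𝓡, and the conditional variance of ⟨a, û⟩ is at most TR². Therefore

$$E\langle a,\hat u\rangle^2\le R^2(8Q\ln T+T).$$

Since h(û) ≥ ⟨a, û⟩/T, Markov's inequality completes the proof. ∎

The second lemma follows the value-only cutting plane methods of Nemirovski and Yudin [1983] and Protasov [1996]. Normals are also estimated from comparisons by Karabag, Neary and Topcu [2021] and by Scheinberg and Xiong [2026]. We need a version that allows constraints and assumes no smoothness or conditioning.

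**Lemma A.2:** Let x(·) be an affine map from R^N to R^n, with N ≥ 2. Step 1 can be carried out with O(N ln N) evaluations so that the following holds for every y. If

$$\Lambda=\{\lambda\in P_0: x(\lambda)\in S,\ f(x(\lambda))\le y\}$$

has volume greater than (3/4)^J vol(P₀), then J executions of Step 1 evaluate a feasible point of value at most y.

**Proof:** Choose coordinates in which P_j is isotropic. Then |λ| ≤ N + 1 on P_j (Kannan, Lovász and Simonovits [1995]). Put η = 1/(100N²) and z₀ = 0. Rank points λ by ranking x(λ).

The t-th *test*, along a unit vector u_t, compares z_{t−1} with z_{t−1} + η^t u_t. Call the worse point z_t and the other z'_t, breaking ties arbitrarily. The *sign* s_t = ±1 of the test is defined by z_t − z'_t = s_t η^t u_t.

Let e₁, ..., e_N be the coordinate vectors, and set w₁ = e₁. For i = 2, ..., N, consider the half circle w_{i−1} cos φ + e_i sin φ, 0 ≤ φ ≤ π. Test φ = 0, and assign the opposite sign to φ = π. Bisect until two angles within η of each other have opposite signs. Let p_i be the vector at one of them, and let w_i be a unit vector perpendicular to p_i in the same plane. Then p₂, ..., p_N, w_N is an orthonormal basis. Finally, test w_N, multiply it by its sign to obtain w, and set

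$$P_{j+1}=P_j\cap\{\lambda:\langle w,\lambda\rangle\le0.1\}.$$

This takes O(N ln N) evaluations. A halfspace through the centroid holds at most a fraction 1 − 1/e of P_j, and an isotropic log-concave density on the line is at most 1 (see Lovász and Vempala [2007]). Hence

$$\operatorname{vol}(P_{j+1})\le(1-1/e+0.1)\operatorname{vol}(P_j)\le\tfrac34\operatorname{vol}(P_j).$$

Suppose no feasible point of value at most y is ever evaluated. We show that Λ ⊂ P_j implies Λ ⊂ P_{j+1}. After J steps this contradicts the assumed volume of Λ.

Let z be the last z_t of this execution, so that |z − z_t| ≤ 2η^{t+1} for all t ≥ 0. The set of points at least as good as z is convex, and it contains Λ and every z'_t. Any λ ∈ Λ is strictly better than z, so by convexity z + β(z − λ) is strictly worse than z for all β > 0. Thus z is a boundary point of this set. Let ν be a unit outer normal there. From ⟨ν, z'_t − z⟩ ≤ 0 we obtain

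$$s_t\langle\nu,u_t\rangle\ge-2\eta\qquad\text{for every test.}$$

The same inequality holds for the signs assigned at φ = π. It follows that |⟨ν, p_i⟩| ≤ 3η for each i, and that ⟨ν, w⟩ ≥ −2η. Therefore |ν − w| ≤ 6η√N. For λ ∈ Λ,

$$\langle w,\lambda\rangle\le\langle\nu,z\rangle+|\nu-w|\,|\lambda|\le2\eta+6\eta\sqrt N\,(N+1)\le0.1,$$

so λ ∈ P_{j+1}. ∎
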